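\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\qed}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On near-optimal sequential testing of polyhedral hypotheses\\ on a conditional mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study sequential tests of the hypothesis that the conditional means of sub-Gaussian random vectors stay in a closed convex set $Y\subset\bbr^n$. A test of level $\epsilon\le1/16$ is judged by its largest expected sample size over constant means at Euclidean distance at least $\rho$ from $Y$; let $K^*$ be the best possible value. We consider a test which projects an empirical mean onto $Y$ and checks the resulting cut on new data. When $Y$ is an affine image of a polyhedron given by $N$ inequalities, this test is within the factor $O(\ln^4(2N)+\ln\ln(3+K^*))$ of $K^*$, for all $\rho$ at once and whatever the dimension and conditioning of $Y$. For such sets we also determine $K^*$, up to the factor $O(\ln^4(2N))$, in terms of a geometric modulus of $Y$. The results extend to sets with good polyhedral approximations. Some such assumption is necessary: on certain spectrahedra the test loses a power of $n$.
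\end{abstract}

\section{Introduction}
Let $\omega_1,\omega_2,...\in\bbr^n$ be observed one at a time, with
\begin{equation}\label{model}
\omega_t=\mu_t+\xi_t,\qquad \E\{e^{h^T\xi_t}\,|\,\omega_1,...,\omega_{t-1}\}\le e^{|h|^2/2}\quad\forall h\in\bbr^n,
\end{equation}
where $\mu_t$ is a function of the earlier observations and $|\cdot|$ is the Euclidean norm. A closed convex set $Y$, $\emptyset\ne Y\ne\bbr^n$, defines the hypothesis
\[
H(Y):\quad \mu_t\in Y\ \hbox{ for all }t .
\]
An {\em $\epsilon$-test} is a stopping time $\tau\ge1$, the moment of rejection, such that $\Prob\{\tau<\infty\}\le\epsilon$ under every law obeying $H(Y)$. Write $d_Y$ for the distance to $Y$. We measure a test by
\begin{equation}\label{K}
K_\tau(\rho)=\sup\big\{\E\tau:\ \hbox{(\ref{model}) holds with }\mu_t\equiv\mu,\ d_Y(\mu)\ge\rho\big\},
\end{equation}
and denote by $K^*(\rho,\epsilon)$ the infimum of $K_\tau(\rho)$ over all $\epsilon$-tests. We want to know how $K^*$ depends on $Y$, and whether one computationally efficient test comes close to it for all $\rho$.

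These questions are prompted by Juditsky and Nemirovski \cite{JN}. Starting from the pairwise detectors of \cite{GJN}, they use convex programming to build a sequential test which stops early when the true parameter is far from the wrong hypotheses. At each stage the hypotheses are split by linear {\em cuts}, chosen in advance from a pair of closest points or from a self-concordant barrier. They prove near-optimality at the hardest parameter. For the other parameters, where a sequential test makes its savings, they give upper bounds only, and the best choice of cuts is left open.

The classical lower bounds for power-one tests \cite{Farrell,RS}, and their general form \cite{ARR}, are here of the orders $\rho^{-2}\ln(1/\epsilon)$ and $\rho^{-2}\ln\ln(1/\rho)$. They are tight in the limit, but do not reflect the shape of $Y$, which may cost a factor as large as a power of $n$. Hypotheses on conditional means are standard in testing by betting. In that setting \cite{Clerico} gives a complete class of tests, \cite{SR,DW} bound the rejection times of specific strategies, \cite{AMZ} studies growth-optimal bets against an orthant, and \cite{Zhao} derives upper bounds for a general compact convex set from regret inequalities. For a fixed sample with a constant Gaussian mean, minimax rates are known for points, balls, orthants, some pairs of cones and other particular sets \cite{IS,BCG,WWG,KMWB}, and the description for a general convex set is posed as a problem in \cite{BCG}. We know of no earlier result giving nearly matching non-asymptotic bounds on $K^*$ for a general polyhedron.

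We give such bounds. Our test $\T$ chooses its cuts from the data: it projects an empirical mean onto $Y$ and checks the resulting supporting half-space on a new batch. We prove that if $\epsilon\le1/16$ and $Y$ is an affine image of a polyhedron given by $N$ inequalities, then
\begin{equation}\label{headline}
K_\T(\rho)\le C\big[\ln^4(2N)+\ln\ln(3+K^*(\rho,\epsilon))\big]\,K^*(\rho,\epsilon)\qquad\forall\rho>0,
\end{equation}
with an absolute constant $C$. The competing test may know $\rho$ and need not be computable. Up to the factor $C\ln^4(2N)$, $K^*$ equals one plus a geometric {\em Gaussian modulus} of $Y$. The same holds for sets with sufficiently accurate polyhedral approximations, which include those with compact, strictly feasible conic quadratic representations. On the other hand, there are spectrahedra on which $\T$ loses a factor of order at least $n^{1/20}$.

The ingredients of the test are familiar. The projection direction goes back to Blackwell \cite{Blackwell}, and validating a learned separator on held-out data is common, see, e.g., \cite{GHP}. The lower bound combines Gaussian priors, as in \cite{IS}, with the projection of a Bayes predictive law onto the null, in the spirit of \cite{GHK}. The new step is to show that the two bounds meet for every polyhedron: whenever the projection fails to give a good cut, there is a Gaussian prior which defeats all tests. We extract this prior from a weighted logarithmic barrier. Thus barriers, which in \cite{JN} produce the cuts, here certify that the cuts are nearly the best possible.

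Three restrictions should be kept in mind. Competing tests must keep their level when $\mu_t$ moves inside $Y$, as the affine detectors of \cite{GJN} and betting tests of conditional means do; tests valid only for a constant mean can be much faster (section \ref{sec:small}). The alternative is restricted only by its distance to $Y$. Finally, we do not treat the Poisson and Discrete schemes of \cite{JN}.

Section \ref{sec:prelim} contains the geometric lemma on which the analysis rests. Section \ref{sec:seq} presents the modulus, the test and the two bounds. Section \ref{sec:appl} gives applications and the counterexample. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Throughout, $0<\epsilon\le1/16$ and $\ell_\epsilon=\ln(1/\epsilon)>2$. The letters $c,C,C_0,C_1$ denote positive absolute constants, $g\sim\cN(0,I_n)$, and $\Pi$ is the Euclidean projection onto $Y$, so that
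\begin{equation}\label{proj}
(y-\Pi y)^T(x-\Pi y)\le0\qquad\forall y\in\bbr^n,\ x\in Y.
\end{equation}
A random vector $z$ is {\em sub-Gaussian} if $\E e^{h^Tz}\le e^{|h|^2/2}$ for all $h$. In this case $\E zz^T\preceq I$ and $\Prob\{h^Tz>|h|\sqrt{2t}\}\le e^{-t}$. We use the Gaussian Poincar\'e inequality in the form $\mathrm{Var}\,F(g)\le1$ for $1$-Lipschitz $F$. For compact $Y$, $w(Y)=\E\max_{x\in Y}g^Tx$ is its Gaussian width.

A {\em polyhedron of size at most $N$}, $N\ge1$, is a nonempty affine image of a set given by at most $N$ linear inequalities and any number of linear equations. For instance, a polytope with $N$ facets or with $N$ vertices has size at most $N$.

\subsection{Linearizing the projection onto a polyhedron}
The next lemma replaces the projection near $\mu$ by an affine map, on a region cut out by $N$ wide slabs. The error depends on the linear part of this map, and not on $N$.

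\begin{lemma}\label{lem}
Let $Z\subset\bbr^n$ be a polyhedron of size at most $N$, let $\mu\in\bbr^n$ and $\sigma>0$. There exist $p\in Z$, a symmetric matrix $0\preceq\Lambda\preceq I$, and vectors $r_1,...,r_N$ with $|r_i|\le1/\sigma$, with the following property. Call $z$ {\em admissible} if $\max_i|r_i^Tz|\le1$. Then for every admissible $z$,
\begin{align}
&p+\Lambda z\in Z,\label{primal}\\
&\big[\mu-p+(I-\Lambda)z\big]^T(x-p)\le2\sigma^2\,\Tr(\Lambda-\Lambda^2)\qquad\forall x\in Z.\label{dual}
\end{align}
\end{lemma}
The proof uses primal and dual Dikin-type neighbourhoods \cite{NN}. The weights of the barrier solve a fixed point equation, similar to that for the Lewis weights in \cite{LS}.

\paragraph{Proof. 1$^0$.} Write $Z=\{x_0+Dy:\ y\in\bbr^d,\ s_i(y):=b_i-a_i^Ty\ge0\ \forall i\}$ with as few inequalities as possible and, subject to this, with $d$ as small as possible. We put $r_i=0$ for the unused indices. If there are no inequalities, $Z$ is affine; take for $p$ the projection of $\mu$ onto $Z$ and for $\Lambda$ the orthoprojector onto $Z-p$. Otherwise, minimality has two consequences.

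First, some $y$ satisfies all the inequalities strictly. If not, one of them would be tight on the whole feasible set and could be eliminated as an equation. Second,
\begin{equation}\label{rec}
Dv=0,\quad a_i^Tv\le0\ \ \forall i\quad\Rightarrow\quad v=0.
\end{equation}
Indeed, an inequality with $a_i^Tv<0$ could be dropped, since a shift along $v$ restores it without changing $Dy$ or violating the others. If all $a_i^Tv$ vanish and $v\neq0$, then $d$ could be reduced.

\paragraph{2$^0$.} For weights $w_i>0$ consider
\[
\Phi_w(y)=\tfrac12|x_0+Dy-\mu|^2-\sum_iw_i\ln s_i(y).
\]
By (\ref{rec}), the ratio $|y|/(1+|Dy|)$ is bounded on the feasible set, and the Hessian
\[
H=D^TD+\sum_iw_ia_ia_i^T/s_i^2
\]
is positive definite. So $\Phi_w$ has a unique minimizer $y$, which is continuous in $w$ by the implicit function theorem. At this minimizer put
\[
p=x_0+Dy,\qquad\Lambda=DH^{-1}D^T,\qquad r_i=DH^{-1}a_i/s_i .
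\]
Then
\begin{equation}\label{ident}
\sum_iw_ir_ir_i^T=DH^{-1}(H-D^TD)H^{-1}D^T=\Lambda-\Lambda^2 .
\end{equation}
In particular, $0\preceq\Lambda\preceq I$ and $w_i|r_i|^2\le1/4$.

Let $z$ be admissible. The point $y+H^{-1}D^Tz$ has slacks $s_i(1-r_i^Tz)\ge0$ and image $p+\Lambda z$, which gives (\ref{primal}). Next, let $\lambda_i=w_i(1+r_i^Tz)/s_i\ge0$. Stationarity reads $D^T(\mu-p)=\sum_iw_ia_i/s_i$, whence
\[
\sum_i\lambda_ia_i=D^T(\mu-p)+(H-D^TD)H^{-1}D^Tz=D^T[\mu-p+(I-\Lambda)z].
\]
Therefore, for $x=x_0+Dy'$ with $y'$ feasible,
\begin{equation}\label{dualw}
[\mu-p+(I-\Lambda)z]^T(x-p)=\sum_i\lambda_ia_i^T(y'-y)\le\sum_i\lambda_is_i\le2\sum_iw_i .
\end{equation}

\paragraph{3$^0$.} Fix $\eta>0$. The continuous map $w\mapsto(\eta+\sigma^2w_i|r_i(w)|^2)_i$ sends the cube $\{\eta\le w_i\le\eta+\sigma^2/4\}$ into itself, so it has a fixed point by Brouwer's theorem. At this point $\sigma^2|r_i|^2=1-\eta/w_i<1$ and, by (\ref{ident}),
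\[
\sum_iw_i\le N\eta+\sigma^2\Tr(\Lambda-\Lambda^2).
\]
As $\eta\to0$, $\Lambda$ and the $r_i$ stay bounded. So does $p$, by (\ref{dualw}) with $z=0$ and a fixed $x$. Any limit point satisfies (\ref{primal}) and (\ref{dual}) when $\max_i|r_i^Tz|<1$, and then for all admissible $z$ by continuity. \qed

\section{Sequential hypothesis testing}\label{sec:seq}
\subsection{The Gaussian modulus and the lower bound}
For positive $k,\rho,\ell$, we call a pair $(\bar x,\Sigma)$ a {\em $(k,\rho,\ell)$-cloud} for $Y$ if
\begin{equation}\label{cloud}
0\preceq\Sigma\preceq I/k,\qquad
\Prob\{d_Y(\bar x+\Sigma^{1/2}g)\ge\rho\}\ge\tfrac34,\qquad
k\,\E\,d_Y^2(\bar x+\sqrt k\,\Sigma g)\le\ell/2 .
\end{equation}
The {\em Gaussian modulus} of $Y$ is
\[
\M(\rho,\ell)=\M_Y(\rho,\ell)=\sup\{k>0:\ \hbox{a $(k,\rho,\ell)$-cloud for $Y$ exists}\}.
\]
Informally, a mean drawn from $\cN(\bar x,\Sigma)$ is far from $Y$, while its posterior expectation after about $k$ observations is still almost in $Y$.

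Since $d_Y^2$ is convex, $\E d_Y^2(\bar x+\Gamma^{1/2}g)$ is nondecreasing in $\Gamma\succeq0$. Hence a $(k,\rho,\ell)$-cloud is also a $(\theta k,\rho,\theta\ell)$-cloud for $0<\theta\le1$, and
\begin{equation}\label{mono}
\M(\rho,\ell)\le\M(\rho,\ell')\le(\ell'/\ell)\M(\rho,\ell)\qquad(\ell\le\ell').
\end{equation}
For the same reason, every cloud has $d_Y^2(\bar x)\le\ell/(2k)$, so that $\frac34\rho^2\le(\ell+2n)/k$. In the other direction we may take $\Sigma=0$ and $d_Y(\bar x)=\rho$. Thus
\begin{equation}\label{trivial}
\frac{\ell}{2\rho^2}\le\M(\rho,\ell)\le\frac{4(\ell+2n)}{3\rho^2}.
\end{equation}

\begin{theorem}\label{th:low}
Let $Y$ be any closed convex set with $\emptyset\ne Y\ne\bbr^n$, let $\tau$ be an $\epsilon$-test, and let $0<k<\M(\rho,\ell_\epsilon)$. There is $\mu$ with $d_Y(\mu)\ge\rho$ such that $\Prob\{\tau>k/2\}>1/3$ for i.i.d.\ $\cN(\mu,\frac12I)$ observations. In particular,
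\[
K^*(\rho,\epsilon)\ge\max\{1,\ \M(\rho,\ell_\epsilon)/6\}.
\]
\end{theorem}

\begin{remark}\label{rem}
If $\M(\rho,\ell_\epsilon)>n$, knowledge of the noise law does not help. In this case the lower bound $\M(\rho,\ell_\epsilon)/12$ holds even for tests which keep their level under $H(Y)$ only when the $\xi_t$ are i.i.d.\ $\cN(0,\frac12I)$.
\end{remark}
Both statements are proved in appendix \ref{app:low}.

\subsection{Sequential test: construction}
The test $\T$ runs in stages $s=1,2,...$, with batch sizes and levels
\[
k_s=2^{s-1},\qquad\ell_s=\ln\big(s(s+1)/\epsilon\big).
\]
At stage $s$ it does the following.
\begin{enumerate}
\item Take $k_s$ new observations and compute their mean $\bar\omega$. Put $\hat p=\Pi\bar\omega$ and $h=(\bar\omega-\hat p)/|\bar\omega-\hat p|$, with $h=0$ if $\bar\omega\in Y$.
\item Take $k_s$ further observations, with mean $\bar\omega'$. If $h^T(\bar\omega'-\hat p)>\sqrt{2\ell_s/k_s}$, reject $H(Y)$ and stop.
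\end{enumerate}
Each stage costs one projection onto $Y$. The test uses neither $\rho$ nor a particular representation of $Y$.

Under $H(Y)$ we have $h^T(\mu_t-\hat p)\le0$ by (\ref{proj}). So stage $s$ rejects with probability at most $e^{-\ell_s}$. These numbers sum to $\epsilon$, and $\T$ is an $\epsilon$-test.

\subsection{Sequential test: analysis}
We make the following assumption.
\begin{quote}
{\bf A$(N,\rho)$:} {\sl there is a polyhedron $Z\subset Y$ of size at most $N$ such that $d_Z(x)\le\rho/(16\sqrt n)$ for all $x\in Y$.}
\end{quote}
If $Y$ is itself a polyhedron of size at most $N$, the assumption holds for every $\rho$.

\begin{theorem}\label{th:up}
Let {\bf A}$(N,\rho)$ hold, and let $M=\M(\rho,\ell_\epsilon)$. Then
\begin{align}
K_\T(\rho)&\le C\Big[1+\Big(1+\frac{\ln\ln(3+M)}{\ell_\epsilon}\Big)M+\ln^4(2N)\,\M(\rho,2)\Big],\label{up1}\\
K^*(\rho,\epsilon)&\le C\big[1+M+\ln^4(2N)\,\M(\rho,2)\big].\label{up2}
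\end{align}
Consequently, the inequality in {\rm(\ref{headline})} holds for this $\rho$, and
\[
c\,(1+M)\le K^*(\rho,\epsilon)\le C\ln^4(2N)\,(1+M).
\]
\end{theorem}
In (\ref{up1}), the factor $\ln^4(2N)$ multiplies only a term which is independent of $\epsilon$. An iterated logarithm is unavoidable for a test which does not know $\rho$, already when $Y$ is a half-line \cite{Farrell}.

\paragraph{One stage.} Let $\mu_t\equiv\mu$ with $d_Y(\mu)\ge\rho$. Consider, conditionally on the past, a stage with batch size $k$ and level $\ell\ge2$. Multiply $Y$, $Z$, $\mu$, $\rho$ and the observations by $\sqrt k$. This preserves assumption {\bf A} and divides the modulus by $k$. The batch means become $\mu+z$ and $\mu+z'$, where $z$ is sub-Gaussian and $z'$ is sub-Gaussian given $z$. The threshold becomes $\sqrt{2\ell}$.

In these units, fix $L\ge\ln(32N)$, apply Lemma \ref{lem} to $Z$ and $\mu$ with $\sigma^2=8L$, and set
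\[
u=\mu-p,\qquad U=|u|\ge\rho,\qquad\Delta=\Tr(\Lambda-\Lambda^2),\qquad m=\Tr\big((I-\Lambda)^2\big).
\]
The right hand side of (\ref{dual}) is now $16L\Delta$. The outcome of the stage is governed by the condition
\begin{equation}\label{cond}
U^2\ge C_0\max\{L\Delta,\ \sqrt{m\ell},\ \ell\},\qquad C_0=1024 .
\end{equation}

\begin{proposition}\label{pr:cut}
If {\rm(\ref{cond})} holds, the stage rejects with probability at least $1-2Ne^{-L}-3e^{-\ell}$.
\end{proposition}

\begin{proposition}\label{pr:cloud}
If {\rm(\ref{cond})} fails, then, in the rescaled units, $\max\{\M(\rho,\ell),\,L^4\M(\rho,2)\}\ge1/C_1$.
\end{proposition}
The proofs are in appendices \ref{app:cut} and \ref{app:cloud}. In the original units, the two propositions give
\begin{equation}\label{stage}
k>C_1\max\{\M(\rho,\ell),\,L^4\M(\rho,2)\}\ \ \Rightarrow\ \ \Prob\{\hbox{no rejection}\,|\,\hbox{past}\}\le2Ne^{-L}+3e^{-\ell}.
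\end{equation}

\paragraph{Proof of Theorem \ref{th:up}.} Take $L=\ln(32N)$, and call stage $s$ {\em good} if
\[
k_s>C_1\max\big\{\big(1+2\ln(s+1)/\ell_\epsilon\big)M,\ L^4\M(\rho,2)\big\}.
\]
By (\ref{mono}) and (\ref{stage}), a good stage rejects with conditional probability at least $3/4$. If all stages $s\ge s_0$ are good, the expected sample size is at most
\begin{equation}\label{geom}
\sum_{s\le s_0}2k_s+\sum_{j\ge1}4^{-j}\,2k_{s_0+j}\le6k_{s_0}.
\end{equation}
If stage $s$ is not good, then either $k_s\le C_1L^4\M(\rho,2)$, or $2^{s-1}\le C_1(1+2\ln(s+1)/\ell_\epsilon)M$. The second inequality implies $s\le C\ln(3+M)$, and hence $k_s\le C(1+\ln\ln(3+M)/\ell_\epsilon)M$. Taking the smallest possible $s_0$ in (\ref{geom}) gives (\ref{up1}).

For (\ref{up2}), run the same test with $k_s=2^{s-1}k_1$, where $k_1$ is the smallest integer exceeding $2C_1\max\{M,L^4\M(\rho,2)\}$. Since $1+\ln(s+1)\le2^s$, all stages are good, and (\ref{geom}) applies with $s_0=1$. The last assertions follow from Theorem \ref{th:low} and $\M(\rho,2)\le M$. \qed

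\section{Applications and limitations}\label{sec:appl}
\subsection{Conic quadratic hypotheses}
By \cite{BTN}, for $0<\eta\le1/2$ there is a polyhedron of size $O(\nu\ln(1/\eta))$ lying between the cones $\{(1+\eta)|y|\le t\}$ and $\{|y|\le t\}$ in $\bbr^\nu\times\bbr$. Let $Y$ be an affine image of a compact set
\[
\mathcal V=\{v:\ |A_jv+b_j|\le t_j(v)\ \ \forall j\},
\]
where the $t_j$ are affine and the $A_j$ have $\nu$ rows in total. Suppose that $t_j(v_0)-|A_jv_0+b_j|\ge\vartheta\max_{\mathcal V}t_j$ for all $j$, with some $v_0$ and some $\vartheta\in(0,1]$.

Replace each cone by its approximation, with $\eta\le\vartheta/2$. The resulting polyhedron lies in $\mathcal V$. By concavity of the slacks, it contains $(1-\eta/\vartheta)v+(\eta/\vartheta)v_0$ for all $v\in\mathcal V$. Hence {\bf A}$(N,\rho)$ holds with
\[
N=O\Big(\nu\ln\frac{2+\sqrt n\,\diam(Y)/\rho}{\vartheta}\Big).
\]
The conditioning of the representation thus enters Theorem \ref{th:up} only under a double logarithm. The approximation is needed only in the analysis; the test still projects onto $Y$.

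\subsection{Testing multiple hypotheses}
As in \cite{JN}, let sets $X_1,...,X_J$ be painted in two or more colors, the task being to find the color of the mean. We assume that each $X_j\ne\bbr^n$ is a polyhedron of size at most $N$. A procedure has {\em risk at most $\epsilon$} if, under each $H(X_j)$, it stops with an outcome other than the color of $X_j$ with probability at most $\epsilon$.

Run $\T$ for every $X_j$, at level $\epsilon/J$ and on the same batches. Stop when the sets not yet rejected have at most one color, and report this color if there is one.

\begin{corollary}\label{cor:mult}
This procedure has risk at most $\epsilon$.

{\rm(i)} Let $\mu_t\equiv\mu$ be at distance at least $\rho$ from all sets of colors other than $i$, and let $\bar M$ be the largest value of $\M_{X_j}(\rho,\ell_\epsilon)$ over these sets. Then the expected sample size is at most
\[
C\big[\ln^4(2NJ)+\ln\ln(3+\bar M)\big](1+\bar M).
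\]

{\rm(ii)} Let $X_1=\{x:a_i^Tx\le b_i,\ i\le N\}$, $a_i\ne0$, have one color, and let the $N$ half-spaces $\{a_i^Tx\ge b_i\}$ have another. Consider the largest expected sample size over constant means at distance at least $\rho$ from the sets of the opposite color. For every $\rho$, it is within the factor $C[\ln^4(2N)+\ln\ln(3+\M_{X_1}(\rho,\ell_\epsilon))]$ of the smallest value possible with risk at most $\epsilon$.
\end{corollary}

\subsection{Small hypotheses}\label{sec:small}
For sets of small diameter the modulus can be evaluated, up to logarithmic factors.

\begin{corollary}\label{cor:small}
Let $Y$ be a polyhedron of size at most $N$ with $\diam(Y)\le\rho$. For $\ell\ge2$,
\[
c\Big[\frac{\sqrt{n\ell}+\ell}{\rho^2}+\frac{w(Y)^2}{\rho^4\ln^4(2N)}\Big]\le\M(\rho,\ell)\le C\Big[\frac{\sqrt{n\ell}+\ell}{\rho^2}+\frac{w(Y)^2}{\rho^4}\Big].
\]
\end{corollary}
For example, a cube of diameter $\rho/2$ requires $cn/(\rho^2\ln^4(2n))$ observations. If the level had to be kept only for a constant mean and a known Gaussian noise, the $\chi^2$ test would need only $O(1+\sqrt n/\rho^2)$ observations at fixed error probabilities. So it matters in our results that the hypothesis concerns conditional means.

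\subsection{Spectrahedra}
Assumption {\bf A} cannot be removed, even for sets given by a linear matrix inequality.

\begin{theorem}\label{th:sdp}
Let $\epsilon=1/16$. For arbitrarily large $n$ there are a compact spectrahedron $Y\subset\bbr^n$ and $\rho\ge\diam(Y)$ such that
\[
K^*(\rho,\epsilon)\le4,\qquad K_\T(\rho)\ge n^{1/20}.
\]
\end{theorem}
The convex hull of a $\rho/(16\sqrt n)$-net in this set gives {\bf A}$(N,\rho)$ with $\ln N\le Cn\ln n$. Hence the factor $\ln^4(2N)$ in (\ref{up1}) cannot be replaced by $\ln^{1/21}(2N)$. We do not know the best exponent, nor whether some other efficient test is near-optimal for all spectrahedra.

\appendix
\section{Proof of Theorem \ref{th:low} and Remark \ref{rem}}\label{app:low}
Write $\ell=\ell_\epsilon$. For $k<2$ the claim is trivial, since $\tau\ge1$. Let $k\ge2$, let $(\bar x,\Sigma)$ be a $(k,\rho,\ell)$-cloud, and put $T=\lfloor k/2\rfloor$.

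Let $Q$ be the law obtained by drawing $\mu\sim\cN(\bar x,\Sigma)$ and then i.i.d.\ $\cN(\mu,\frac12I)$ observations. After $t$ observations the posterior law of $\mu$ is $\cN(m_t,\Sigma_t)$, where $\Sigma_t=\Sigma(I+2t\Sigma)^{-1}$ and $m_t$ is an affine function of $\omega_1,...,\omega_t$. Under $Q$,
\[
m_t\sim\cN(\bar x,\Sigma-\Sigma_t),\qquad\Sigma-\Sigma_t\preceq2t\Sigma^2\preceq k\Sigma^2\quad(t\le T).
\]
By (\ref{cloud}), $\E_Qd_Y^2(m_t)\le\ell/(2k)$ for $t\le T$.

Under $Q$, the conditional law of $\omega_{t+1}$ is $\cN(m_t,\frac12I+\Sigma_t)$. Define a law $P$ by the conditional laws $\cN(\Pi m_t,\frac12I+\Sigma_t)$. These covariance matrices lie between $\frac12I$ and $I$, so $P$ obeys (\ref{model}) and $H(Y)$. By the chain rule, the Kullback--Leibler divergence between the laws of the first $T$ observations satisfies
\[
\mathrm{KL}(Q_T\|P_T)\le\sum_{t<T}\E_Qd_Y^2(m_t)\le\ell/4 .
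\]
If the claim were false, we would have $Q\{\tau\le T\}\ge\frac34\cdot\frac23=\frac12$, while $P\{\tau\le T\}\le\epsilon$. Since $\epsilon\le1/16$, data processing would give
\[
\mathrm{KL}(Q_T\|P_T)\ge\frac12\ln\frac1{4\epsilon(1-\epsilon)}>\frac\ell4,
\]
a contradiction.

For Remark \ref{rem}, take $n\le k<\M(\rho,\ell)$ and $T=\lfloor k/4\rfloor$, and define $P$ by the conditional laws $\cN(\Pi m_t,\frac12I)$. The mismatch of covariances adds at most $\Tr(\Sigma^2)\le n/k^2$ per step. The divergence is then at most $\ell/8+n/(4k)\le\ell/4$. As before, $\Prob\{\tau>k/4\}>1/3$ for some $\mu$ with $d_Y(\mu)\ge\rho$. \qed

\section{Proof of Proposition \ref{pr:cut}}\label{app:cut}
\paragraph{1$^0$.} Put $a=\Lambda z$ and $b=(I-\Lambda)z$, so that $a^Tb\ge0$. With $g$ independent of $z$,
\[
\E e^{|b|^2/4}=\E e^{g^Tb/\sqrt2}\le\E e^{|(I-\Lambda)g|^2/4}\le e^{m/2},
\]
because $(1-x/2)^{-1/2}\le e^{x/2}$ on $[0,1]$. Hence, outside an event of probability at most $2Ne^{-L}+3e^{-\ell}$,
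\[
2z\ \hbox{is admissible},\qquad u^Tz\ge-U\sqrt{2\ell},\qquad|b|^2\le2m+4\ell,\qquad h^Tz'\ge-\sqrt{2\ell}.
\]
We assume these relations from now on.

\paragraph{2$^0$.} Let $\hat p=\Pi(\mu+z)$ and $e=\hat p-p-a$. Then
\[
\hat u:=\mu+z-\hat p=u+b-e,\qquad G:=\hat u^T(\mu-\hat p)=(u+b-e)^T(u-a-e).
\]
Apply Lemma \ref{lem} at $2z$. By (\ref{primal}) we have $p+2a\in Y$, so (\ref{proj}) gives
\[
G_1:=(u+b-e)^T(a-e)\le0 .
\]
By (\ref{dual}) and $d_Z(\hat p)\le U/(16\sqrt n)$,
\[
G_2:=(u+2b)^T(a+e)\le16L\Delta+\frac{U\,|u+2b|}{16\sqrt n}.
\]
Expanding the three products, we find
\[
G+G_1+G_2=S^2+u^Tz+2a^Tb,\qquad S^2:=|u-e|^2+|e|^2\ge U^2/2 .
\]

\paragraph{3$^0$.} By (\ref{cond}), $16L\Delta\le U^2/64$ and $U\sqrt{2\ell}\le U^2/16$. Also $|b|\le\sqrt{6n\ell}\le\sqrt{6n}\,U/32$, so that $|u+2b|\le2\sqrt n\,U$. Therefore
\[
G\ge S^2-\big(\tfrac1{64}+\tfrac1{16}+\tfrac18\big)U^2\ge S^2/2>0 .
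\]
In particular $\hat u\ne0$. Since $|\hat u|\le S+|b|$ and $S^2/(S+|b|)$ increases with $S$,
\[
h^T(\mu-\hat p)=\frac G{|\hat u|}\ge\frac{S^2}{2(S+|b|)}\ge\frac{U^2}{4(U+\sqrt{2m}+2\sqrt\ell)}\ge\frac{1024\sqrt\ell}{4(32+\sqrt2+2)}\ge7\sqrt\ell,
\]
where we used (\ref{cond}) again. Thus $h^T(\mu+z'-\hat p)\ge7\sqrt\ell-\sqrt{2\ell}>\sqrt{2\ell}$, and the stage rejects. \qed

\section{Proof of Proposition \ref{pr:cloud}}\label{app:cloud}
\paragraph{1$^0$.} If $U\le12C_0\max\{L,\sqrt\ell\}$, the claim follows from $\rho\le U$ and the lower bound in (\ref{trivial}). So assume
\begin{equation}\label{large}
U>12C_0\max\{L,\sqrt\ell\}.
\end{equation}

\paragraph{2$^0$.} We first show that certain Gaussian vectors are far from $Y$. Let $(A,B)$ be either $(\Lambda^{1/2},\Lambda^{1/2})$ or $(I-\Lambda,I)$, and put $W=AB(I-\Lambda)$ and $T=\Tr W$. Thus $T=\Delta$ in the first case and $T=m$ in the second. In both cases $B^2(I-\Lambda)^2\preceq W\preceq I$. We claim that
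\begin{equation}\label{far}
T\ge12U,\quad\alpha\ge\frac{4(16L\Delta+2U^2+4U\sqrt T)}T\quad\Rightarrow\quad\Prob\{d_Y(p+\alpha Ag)\ge\rho\}\ge\tfrac34 .
\end{equation}
Indeed, each of the relations
\[
Bg\ \hbox{is admissible},\qquad|g^TWg-T|\le T/2,\qquad u^TAg\ge-3U
\]
fails with probability at most $1/16$. For the second one, use Chebyshev's inequality with $\mathrm{Var}(g^TWg)\le2T$ and $T\ge128$. When all three hold, the vector $v=u+(I-\Lambda)Bg$ satisfies
\[
|v|\le U+2\sqrt T,\qquad v^TAg=u^TAg+g^TWg\ge T/4 .
\]
By (\ref{dual}), for every $x\in Z$,
\[
v^T(p+\alpha Ag-x)\ge\alpha T/4-16L\Delta\ge2U(U+2\sqrt T).
\]
Hence $d_Z(p+\alpha Ag)\ge2U\ge2\rho$, and assumption {\bf A} gives $d_Y(p+\alpha Ag)\ge\rho$.

\paragraph{3$^0$.} Suppose $U^2<C_0L\Delta$. By (\ref{large}), $\Delta>U^2/(C_0L)>12U$. For the first choice of $(A,B)$, the fraction in (\ref{far}) is at most $4(16L+2C_0L+4\sqrt{C_0L})\le9C_0L$. Put
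\[
\alpha=9C_0L,\qquad\Sigma=\alpha^2\Lambda,\qquad k=\alpha^{-4}.
\]
The pair $(p,\Sigma)$ satisfies the first two conditions in (\ref{cloud}), and $\sqrt k\,\Sigma=\Lambda$. The function $F(g)=d_Y(p+\Lambda g)$ is $1$-Lipschitz. By (\ref{primal}), it vanishes with probability at least $15/16$. The Poincar\'e and Cauchy--Schwarz inequalities give
\[
\E F^2\le1+(\E F)^2\le1+\tfrac1{16}\E F^2 .
\]
So $k\,\E F^2\le1$, and $\M(\rho,2)\ge(9C_0L)^{-4}$.

\paragraph{4$^0$.} Since (\ref{cond}) fails and (\ref{large}) holds, the remaining case is $C_0L\Delta\le U^2<C_0\sqrt{m\ell}$. Here $m>U^4/(C_0^2\ell)>144U^2\ge12U$. For the second choice of $(A,B)$, the fraction in (\ref{far}) is at most $4(3U^2+4U\sqrt m)/m\le17U/\sqrt m$. Put
\[
\alpha=17U/\sqrt m\le2,\qquad\Sigma=\alpha^2(I-\Lambda)^2,\qquad k=1/(500C_0).
\]
Again $(p,\Sigma)$ satisfies the first two conditions in (\ref{cloud}). As $p\in Y$,
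\[
k\,\E d_Y^2(p+\sqrt k\,\Sigma g)\le k^2\Tr(\Sigma^2)\le k^2\alpha^4m\le(289C_0k)^2\ell\le\ell/2 .
\]
Hence $\M(\rho,\ell)\ge1/(500C_0)$. \qed

\section{Proofs of the corollaries}
\paragraph{Corollary \ref{cor:mult}.} Under $H(X_j)$, a wrong outcome requires the rejection of $X_j$. This gives the risk bound.

For (i), use (\ref{stage}) with $L=\ln(32NJ)$ and level $\ell_s+\ln J$. By (\ref{mono}) and the union bound, stage $s$ rejects all sets of colors other than $i$ with conditional probability at least $3/4$, provided that
\[
k_s>C_1\max\big\{1+(\ln J+2\ln(s+1))/\ell_\epsilon,\ L^4\big\}\,\bar M .
\]
Now conclude by (\ref{geom}), as in the proof of Theorem \ref{th:up}.

For (ii), let $M=\M_{X_1}(\rho,\ell_\epsilon)$. The distance to a half-space depends on one coordinate only, so the upper bound in (\ref{trivial}) holds for it with $n=1$. Its modulus is thus at most $3\ell_\epsilon/\rho^2\le6M$, and (i) applies with $\bar M\le6M$.

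Conversely, let a procedure with risk at most $\epsilon$ stop at time $\tau$. Put $\tau'=\tau$ if its outcome is not the color of $X_1$, and $\tau'=\infty$ otherwise. Then $\tau'$ is an $\epsilon$-test of $H(X_1)$. For $k<M$, Theorem \ref{th:low} gives $\mu$ with $d_{X_1}(\mu)\ge\rho$ and $\Prob\{\tau'>k/2\}>1/3$. This $\mu$ lies in one of the half-spaces, so $\Prob\{\tau>k/2\}>1/3-\epsilon>1/4$. Hence the largest expected sample size is at least $\max\{1,M/8\}$. \qed

\paragraph{Corollary \ref{cor:small}.} Write $w=w(Y)$. For any $(k,\rho,\ell)$-cloud,
\[
\tfrac34\rho^2\le d_Y^2(\bar x)+\Tr\Sigma\le\frac\ell{2k}+\Tr\Sigma,\qquad
\sqrt k\,\Tr\Sigma=\E\,g^T(\bar x+\sqrt k\,\Sigma g)\le w+\sqrt{\frac{n\ell}{2k}} .
\]
These inequalities give the upper bound.

For the first term of the lower bound, (\ref{trivial}) suffices when $n\le32\ell$. Otherwise take $\bar x\in Y$, $\Sigma=(8\rho^2/n)I$ and $k=\sqrt{n\ell}/(12\rho^2)$. Then $k\Sigma\preceq I$ and $k^2\Tr(\Sigma^2)\le\ell/2$. Moreover, $|\Sigma^{1/2}g|\ge2\rho$ with probability at least $1-8/n\ge3/4$. So this is a cloud.

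For the second term, (\ref{trivial}) suffices when $w<4\rho$. Otherwise multiply $Y$ and $\rho$ by $\sqrt k$, where $k=w^2/(64\rho^4)$; in the new units $w=8\rho^2$. Take $\mu$ with $d_Y(\mu)=\rho$, and define $p,\Lambda,U,\Delta$ as in section \ref{sec:seq}, with $Z=Y$ and $L=\ln(32N)$. Then $U\le2\rho$. If $g$ is admissible, (\ref{primal}) gives $|\Lambda g|\le\rho$, and (\ref{dual}) yields
\[
\max_{x\in Y}g^T(x-p)\le\rho^2+16L\Delta+U\rho\le3\rho^2+16L\Delta .
\]
The left hand side has mean $w$ and variance at most $\rho^2$. With probability at least $3/4$ it is therefore at least $w-2\rho\ge w/2=4\rho^2$. Since $g$ is admissible with probability at least $15/16$, we get $16L\Delta\ge\rho^2\ge U^2/4$. So (\ref{cond}) fails. By Proposition \ref{pr:cloud} and (\ref{mono}), $\M(\rho,\ell)\ge k/(C_1L^4)$ in the original units. \qed

\section{Proof of Theorem \ref{th:sdp}}
Let $q$ be a large integer and $d=q^{12}$. Equip the space $\mathbf S^d$ of symmetric matrices with the Frobenius norm $|\cdot|$, and let $\|\cdot\|$ be the spectral norm. Put
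\[
Y_0=\{(x,V)\in\bbr^d\times\mathbf S^d:\ xx^T\preceq q^3V,\ \Tr V\le q\},\qquad Y=Y_0^d,\qquad\rho^2=q^{19}\ln q .
\]
By the Schur complement lemma, $Y$ is a spectrahedron. It contains $0$, and $q^{36}/2\le n\le2q^{36}$. On $Y_0$ we have $|V|\le q$, and $x$ ranges over the whole ball of radius $q^2$. Hence $\diam(Y)\le3q^8\le\rho$ and $w:=w(Y)\ge dq^2\sqrt d/2=q^{20}/2$.

\paragraph{1$^0$. The test $\T$ is slow.} Take $d_Y(\mu)=\rho$ and i.i.d.\ $\cN(0,I)$ noise. Then $|\mu-x|\le2\rho$ on $Y$. Let $\mu+z$ be the first batch mean of a stage with batch size $k$. From $|\mu+z-\hat p|\le|\mu+z-x|$, $x\in Y$, we get
\[
G:=(\mu+z-\hat p)^T(\mu-\hat p)\le4\rho^2-\max_{x\in Y}z^T(x-\mu).
\]
The maximum has mean $w/\sqrt k$ and variance at most $4\rho^2/k$. For $k\le k_*:=w^2/(64\rho^4)$, Chebyshev's inequality gives $\Prob\{G>0\}\le16\rho^2/w^2$. When $G\le0$, stage $s$ rejects with conditional probability at most $e^{-\ell_s}$. There are at most $k_*$ stages with $k_s\le k_*$, so one of them rejects with probability at most $\epsilon+1/(4\rho^2)\le1/2$. For large $q$ we obtain
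\[
K_\T(\rho)\ge k_*/2\ge q^2/(512\ln^2q)\ge n^{1/20}.
\]

\paragraph{2$^0$. Better cuts.} Let $\mu=(x_j,V_j)_{j\le d}$ satisfy $d_Y(\mu)\ge\rho$, so that $|\mu|\ge\rho$. Write a batch mean as $\mu+z=(y_j,W_j)_{j\le d}$. Its noise $z=(\zeta_j,\Xi_j)_{j\le d}$ is sub-Gaussian, whatever the batch size. For $1\le j\le d$, let $\theta^j$ have $j$-th block $(y_j,0)$ and all other blocks zero, and let
\[
\theta^0=\big(y_j,\ W_j-\gamma y_jy_j^T\big)_{j\le d},\qquad\gamma=1/(20q^4).
\]
The {\em margin} of $\theta\ne0$ is $[\theta^T\mu-\max_{v\in Y}\theta^Tv]/|\theta|$. We claim that one of $\theta^0,...,\theta^d$ has margin at least $q/4$ with probability at least $15/16-o(1)$. Here and below, asymptotic notation refers to $q\to\infty$ and is uniform in $\mu$ and in the noise law.

Suppose $|x_j|>5q^4$ for some $j$. With probability at least $15/16-o(1)$ we have $|\zeta_j|\le4q^6$ and $y_j^Tx_j\ge|x_j|^2/2$. The margin of $\theta^j$ is then at least
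\[
\frac{|x_j|^2}{2(|x_j|+4q^6)}-q^2\ge q^2 .
\]

Suppose now that $|x_j|\le5q^4$ for all $j$. The inner product of the $j$-th block of $\theta^0$ with $(x,V)\in Y_0$ is at most
\[
y_j^Tx-\gamma q^{-3}(y_j^Tx)^2+q\|W_j\|\le5q^7+q|V_j|+q\|\Xi_j\| .
\]
A union bound over a $\frac14$-net of the unit sphere gives $\E\|\Xi_j\|\le C\sqrt d=Cq^6$. Next,
\[
\theta^{0T}\mu=|\mu|^2+z^T\mu-\gamma\sum_jy_j^TV_jy_j,\qquad
\gamma y_j^TV_jy_j\le\tfrac12|V_j||x_j|+2\gamma\,\zeta_j^T(V_j^2)^{1/2}\zeta_j .
\]
The last term has expectation at most $2\gamma\sqrt d\,|V_j|\le q^2|V_j|$, and $\sum_j|V_j|\le q^6|\mu|$. Summing over $j$, we get
\[
\theta^{0T}\mu-\max_{v\in Y}\theta^{0T}v\ge\tfrac34|\mu|^2-R,\qquad R\ge0,\qquad\E R\le C(q^{19}+q^8|\mu|)=o(|\mu|^2).
\]
Further, $|\theta^0|\le|\mu|+|z|+\gamma(\sum_j|y_j|^4)^{1/2}$, with $\E|z|^2\le n$ and $\E|y_j|^4\le Cd^2$. So $|\theta^0|\le|\mu|+q^{18}\ln q$ with probability $1-o(1)$. With probability $1-o(1)$, the margin of $\theta^0$ is therefore at least
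\[
\frac{|\mu|^2}{2(|\mu|+q^{18}\ln q)}\ge\frac q4 .
\]

\paragraph{3$^0$. A fast test.} Modify $\T$ as follows. At stage $s$, form $\theta^0,...,\theta^d$ from the first batch. Reject if, for some $j$, the second batch mean satisfies
\[
\theta^{jT}\bar\omega'-\max_{v\in Y}\theta^{jT}v>|\theta^j|\sqrt{2(\ell_s+\ln(d+1))/k_s}.
\]
By the union bound, this is an $\epsilon$-test. The square root is $O(\sqrt{\ln q})$ uniformly in $s$. By 2$^0$, for large $q$ every stage rejects with conditional probability at least $3/4$ when $d_Y(\mu)\ge\rho$. The expected sample size is at most $\sum_{s\ge1}2^s4^{1-s}=4$. \qed

\begin{thebibliography}{99}\small
\bibitem{ARR} S. Agrawal, A. Ram, A. Ramdas. On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952.
\bibitem{AMZ} S. Arnold, P. Masini, J. Ziegel. Multivariate betting: leveraging the covariance for sequential mean testing. arXiv:2612.14533.
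\bibitem{BTN} A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. {\em Math. Oper. Res.} 26 (2001).
\bibitem{Blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. {\em Pacific J. Math.} 6 (1956).
\bibitem{BCG} G. Blanchard, A. Carpentier, M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\bbr^d$. {\em Electron. J. Stat.} 12 (2018).
\bibitem{Clerico} E. Clerico. Sequential testing of conditionally constrained hypotheses. arXiv:2606.06769.
\bibitem{DW} A. Durand, O. Wintenberger. Power comparison of sequential testing by betting procedures. arXiv:2504.00593.
\bibitem{Farrell} R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. {\em Ann. Math. Statist.} 35 (1964).
\bibitem{GHP} P. R. Gerber, Y. Han, Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085.
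\bibitem{GJN} A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. {\em Electron. J. Stat.} 9 (2015).
\bibitem{GHK} P. Gr\"unwald, R. de Heide, W. Koolen. Safe testing. {\em J. R. Stat. Soc. B} 86 (2024).
\bibitem{IS} Yu. Ingster, I. Suslina. {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer, 2003.
\bibitem{JN} A. Juditsky, A. Nemirovski. On sequential hypotheses testing via convex optimization. arXiv:1412.1605.
\bibitem{KMWB} L. Kania, T. Manole, L. Wasserman, S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717.
\bibitem{LS} Y. T. Lee, A. Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033.
\bibitem{NN} Yu. Nesterov, A. Nemirovskii. {\em Interior-Point Polynomial Algorithms in Convex Programming.} SIAM, 1994.
\bibitem{RS} H. Robbins, D. Siegmund. The expected sample size of some tests of power one. {\em Ann. Statist.} 2 (1974).
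\bibitem{SR} S. Shekhar, A. Ramdas. Nonparametric two-sample testing by betting. {\em IEEE Trans. Inform. Theory} 70 (2024).
\bibitem{WWG} Y. Wei, M. Wainwright, A. Guntuboyina. The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. {\em Ann. Statist.} 47 (2019).
\bibitem{Zhao} J. Zhao. From approachability residuals to anytime-valid evidence: the online convex geometry of testing by betting. arXiv:2608.09450.
\end{thebibliography}
\end{document}
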